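# Logarithmic Regret in Subquadratic Memory for Information Filtering with a Fixed Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study information filtering when the expected label of an instance in $\mathbb R^N$ is an unknown linear function, bounded away from zero by a fixed margin. Known rules with polylogarithmic regret on unrestricted sequences store an $N\times N$ matrix. We show that the matrix can be avoided if the filter's memory is private. Our rule reads its confidence off the margins of random vectors trained by gradient descent. Over a known horizon $n$, it has regret $O(N\ln n)$ with $\widetilde O(N)$ bits, even if the instances depend on its past decisions. If they may also depend on past labels, it has regret $O(N^2+N\ln n)$ with $\widetilde O(N^{3/2})$ bits. Both results follow from a pointwise confidence bound for the Widrow-Hoff estimator, which also applies to selective sampling and to linear contextual bandits with a fixed gap. Lower bounds at margin $1/7$ show that the first memory bound is optimal up to logarithmic factors, and that privacy is necessary: if the instances may depend on the filter's memory, then $o(N^2)$ bits force regret $\Omega(\sqrt n)$.

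## 1 Introduction

A filter receives a stream of instances and decides which ones to forward to a user. It sees the relevance label only of what it forwards, but it is charged for all its mistakes. Cesa-Bianchi, Conconi and Gentile [7] studied this problem when the expected label is a linear function of the instance. They proved logarithmic regret in a model without features, and regret of order $\sqrt n\ln n$ in the general model with a margin. They also proposed a rule, RIDGE-FIL, whose confidence threshold depends only on the time and the number of forwarded instances. They were unable to find the large deviation bound needed to analyze it.

Later work obtained such bounds by measuring confidence with the inverse correlation matrix of the observed instances. This gives polylogarithmic regret under a margin condition [1], and it underlies the standard algorithms for linear bandits [4], selective sampling [8, 10] and "knows what it knows" (KWIK) regression [22]. For text, however, $N$ is the size of a vocabulary and the matrix is very expensive. Gradient descent with random exploration needs only linear memory, but its regret is polynomial in $n$ [2, 12]. Sketching the matrix [19, 23] saves memory only when its spectrum decays. The question is therefore whether a filter can know when to trust its margin without storing the matrix.

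We show that it can, and that the memory required depends on what the source of the instances observes. For a fixed margin the results are as follows.

| The source observes | Regret | Sufficient memory | Necessary memory |
|---|---|---|---|
| nothing, or past decisions | $O(N\ln n)$ | $\widetilde O(N)$ | $\Omega(N\min\{N,\ln n\})$ |
| also past labels | $O(N^2+N\ln n)$ | $\widetilde O(N^{3/2})$ | $\Omega(N\min\{N,\ln n\})$ |
| also the filter's memory | polylogarithmic in $n$ [1] | $O(N^2)$ numbers [1] | $\Omega(N^2)$ |

Memory is in bits unless stated otherwise, and $\widetilde O$ hides powers of $\ln(nN)$. The last column is what any randomized filter needs for regret at most $n^{1/4}$, at margin $1/7$ and for large $N$ and $n$. We know of no earlier rule with subquadratic memory that has polylogarithmic regret, or a KWIK guarantee, on unrestricted sequences, even sequences fixed in advance. We do not determine whether the exponent $3/2$ is optimal. Our dependence on the margin is polynomially worse than that of the matrix methods, and our constants are large.

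The rule trains random *decoy* vectors towards zero and asks for a label when their margins are large. This device is a linear form of random network distillation [6] and of randomized priors [21]. The difficulty is that the decoys select their own training data, and each decision tells the source something about them. Adaptive inputs can defeat linear sketches in this way [14]. The analysis of ensemble sampling in [17] uses order $N\ln n$ vectors in addition to the matrix. The general protection of [15] uses about $\sqrt Q$ copies of a sketch for $Q$ informative answers. Here $Q$ is of order $N^2$ when labels are visible, so nothing would be saved.

Our argument charges the source only for what it learns along one direction, the target. Gradient descent limits this charge automatically. Cohen, Singhal and Stemmer [9] use a related accounting for cardinality sketches, where a bound on the use of each key is an assumption on the queries.

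Section 2 sets up the model and shows that RIDGE-FIL can have linear regret. Section 3 analyzes a simplified game that isolates the leakage of the decoys. Section 4 presents the rule DECOY-FIL, with its confidence and regret bounds. Section 5 contains the lower bounds.

## 2 Filtering model, sources and preliminaries

The target is an unknown unit vector $u\in\mathbb R^N$. At time $t=1,\dots,n$ the filter receives $x_t$ with $\|x_t\|\le1$. We write $\Delta_t=u^\top x_t$. The label $Y_t\in\{-1,1\}$ is generated from $x_t$ and a fresh independent coin, and has mean $\Delta_t$. The filter sees it only if it forwards $x_t$.

The *regret* is the sum of $|\Delta_t|$ over the times when the decision disagrees with the sign of $\Delta_t$. As shown in [7], its expectation is the expected number of mistakes in excess of those of the rule that knows $u$. A source has *margin* $\gamma$ if it only produces instances with $|\Delta_t|\ge\gamma$.

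A filter *uses $M$ bits* if it carries one of at most $2^M$ states from one time to the next. Within a step it may use $t$, $n$, fresh random coins and any measurable computation. Every source may know $u$ and the filter's code, and may randomize. We distinguish three kinds.

- A *label-blind* source chooses $x_t$ after seeing the filter's past decisions. Fixed sequences are a special case.
- A *label-aware* source also sees all past labels.
- A *state-aware* source also sees the filter's current state, in the spirit of the white-box model of [3].

We first observe that counting forwarded instances does not give a valid confidence level. RIDGE-FIL forwards $x_t$ if its ridge margin is at least $-\sqrt{5(\ln t)/F}$, where $F$ is the number of instances forwarded so far. Take $u=(1,1)/\sqrt2$, and show $e_1$ for $n/2$ steps and then $e_2$. By Hoeffding's inequality, the whole first half is forwarded with probability at least $1-\sum_{t\ge2}t^{-5/2}>1/2$. The first copy of $e_2$ is forwarded, and its label is $-1$ with probability above $1/7$. The estimator of [7, Eq. (3)] then gives $e_2$ the margin $-1/3$. If $n>90\ln n$, this instance is never forwarded again, so the expected regret is $\Omega(n)$.

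Given $\delta\in(0,1)$ and $\tau\in(0,1]$, we use the notation

$$L=\ln\frac{8n}{\delta}\ge2,\qquad \pi(r)=\frac1{1+\exp\big(-L(r^2/\tau^2-2)\big)} .$$

The function $\pi$ is a soft threshold:

$$\pi(r)\le e^{-L}\ \text{ for } 0\le r\le\tau,\qquad 1-\pi(r)\le e^{-L}\ \text{ for } r\ge\sqrt3\,\tau. \tag{1}$$

We also use the Chernoff bound stating that a chi-square variable with $j$ degrees of freedom lies outside $[j/4,4j]$ with probability at most $2e^{-0.3j}$.

## 3 A simplified game

A standard Gaussian vector $h\in\mathbb R^k$ is hidden from an opponent. At time $t\le n$, the opponent chooses $c_t\in[-1,1]$ and $m_t\in\mathbb R^k$ as functions of the earlier answers $Z_1,\dots,Z_{t-1}\in\{0,1\}$. Let

$$r_t=\|m_t+c_th\|/\sqrt k .$$

Using a fresh coin, the answer $Z_t$ is set to $1$ with probability $p_t=\pi(r_t)$. The opponent has *budget* $U$ if $\sum_tZ_tc_t^2\le U$ for every sequence of answers. Answers equal to $0$ are free, and the number of answers equal to $1$ is not restricted.

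The opponent would like to cancel $h$, making $r_t$ much smaller than $|c_t|$. The next result shows that, up to factors depending on $L$ and $\tau$, dimension $\sqrt U$ prevents this. The proof compares the answers with a process that does not depend on the direction of $h$. This is the max-information principle of [11], and the comparison uses a Gaussian mixture as in [18].

**Theorem 1** *There is an absolute constant $C$ such that the following holds. If the opponent has budget $U\ge L/\tau^2$ and $k\ge CL(L+\sqrt U/\tau)$, then with probability at least $1-3\delta/8$ we have $|c_t|\le110\,r_t$ for all $t\le n$.*

*Proof.* Put $A=2\cdot10^5L^2/(k\tau^2)$. Since $\sqrt U/\tau\ge1/\tau^2$, a large enough $C$ ensures

$$A\le L,\qquad 36\cdot110^2A\tau^2\le1,\qquad 24AU+1\le k, \tag{2}$$

and also $2e^{-0.3k}\le\delta/8$ and $ne^{4-k}\le\delta/8$.

We discard two events. First, $\rho=\|h\|$ lies in $[\sqrt k/2,\,2\sqrt k]$ except with probability $\delta/8$. Second, given $h$ and the past, the mean of $e^{-Z_tc_t^2}$ is $1-p_t(1-e^{-c_t^2})\le e^{-p_tc_t^2/2}$. Thus $\exp\sum_t(p_tc_t^2/2-Z_tc_t^2)$ has mean at most $1$. By Markov's inequality, except with probability $e^{-L}\le\delta/8$,

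$$\sum_tp_tc_t^2\le2(U+L)\le4U. \tag{3}$$

Now condition on a value of $\rho$ in the above range, so that $h$ is uniform on a sphere. On this sphere the log-odds of $Z_t$ are affine in $h$. They equal $s_t(h)$, where for every $g\in\mathbb R^k$ we define

$$s_t(g)=b_t+v_t^\top g,\qquad b_t=\frac{L(\|m_t\|^2+c_t^2\rho^2)}{k\tau^2}-2L,\qquad v_t=\frac{2Lc_t}{k\tau^2}\,m_t .$$

Fix $t$ and let $\psi(s)=\ln(1+e^s)$. For $z\in\{0,1\}^{t-1}$ set

$$\ell_g(z)=\prod_{i<t}\exp\big(z_is_i(g)-\psi(s_i(g))\big),$$

where $b_i$ and $v_i$ are computed from $z_1,\dots,z_{i-1}$. For every $g$ this is a probability distribution, and $\ell_h$ is the law of the first $t-1$ answers. Let $\bar\ell=\mathbb E\,\ell_\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^k$. Shifting $\zeta$ by $h$ and applying Jensen's inequality gives

$$\bar\ell(z)=\mathbb E_\zeta\big[\ell_{h+\zeta}(z)\,e^{-h^\top\zeta-\rho^2/2}\big]\ge\ell_h(z)\exp\Big(-\frac{\rho^2}2-\sum_{i<t}D_i\Big). \tag{4}$$

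Here $D_i=\mathbb E_\zeta\,\psi(s_i+v_i^\top\zeta)-\psi(s_i)$ and $s_i=s_i(h)$.

We need two bounds on $D_i$:

$$D_i\le p_i\big(e^{\|v_i\|^2/2}-1\big),\qquad D_i\le e^{-s_i+\|v_i\|^2/2}. \tag{5}$$

The first follows from $\psi(s_i+a)-\psi(s_i)=\ln(1-p_i+p_ie^a)\le p_i(e^a-1)$. The second follows from $s\le\psi(s)\le s+e^{-s}$.

Call time $i$ *good* if $|c_i|\le110r_i$, and put $q_i=r_i^2/\tau^2$. At a good time,

$$\|m_i\|\le\sqrt k\,r_i+|c_i|\rho\le221\sqrt k\,r_i,\qquad\text{and so}\qquad \|v_i\|^2\le Ac_i^2q_i .$$

If $q_i\le6$, then $c_i^2\le6\cdot110^2\tau^2$, and (2) gives $\|v_i\|^2\le1$. The first bound in (5) yields $D_i\le p_i\|v_i\|^2\le6Ap_ic_i^2$. If $q_i>6$, then $s_i-\|v_i\|^2/2\ge L(q_i-2)-Lq_i/2\ge L$. The second bound yields $D_i\le e^{-L}$.

Let $E_t$ be the set of pairs $(h,z)$ for which $t$ is the first time that is not good and $\sum_{i<t}p_ic_i^2\le4U$. On $E_t$ we have $\sum_{i<t}D_i\le24AU+1\le k$. Hence (4) gives $\ell_h(z)\le e^{3k}\bar\ell(z)$ there.

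For fixed $z$, time $t$ can fail to be good only if $c_t\ne0$ and $h$ lies within $\sqrt k/110\le\rho/55$ of the fixed point $-m_t/c_t$. A ball of radius $\rho/55$ covers at most a fraction $55^{-(k-1)}$ of the sphere of radius $\rho$. To see this, intersect the two solid balls and use the monotonicity of surface area for convex bodies. Since $55>e^4$,

$$\mathbb P(E_t\mid\rho)\le e^{3k}\sum_z\bar\ell(z)\,55^{-(k-1)}\le e^{4-k}.$$

Summing over $t$ and adding the two discarded events proves the theorem. $\square$

## 4 Widrow-Hoff filtering with decoys

The rule DECOY-FIL is shown in Figure 1. Besides a weight vector $w_t$, it keeps $k$ decoys, which are the rows of $G_t$. They receive the same update as $w_t$, with the label replaced by zero. A time with $Z_t=1$ is called a *probe*. Each step takes $O(k)$ arithmetic operations per nonzero coordinate of $x_t$.

---

**Algorithm:** DECOY-FIL.
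**Parameters:** $\tau$, $L$, step size $\eta$, number of decoys $k$.
**Initialization:** $w_1=0$; $G_1$ is a $k\times N$ matrix of independent standard Gaussians.

For $t=1,\dots,n$:

1. Receive $x_t$. Let $\widehat\Delta_t=w_t^\top x_t$ and $r_t=\|G_tx_t\|/\sqrt k$.
2. Set $Z_t=1$ with probability $\pi(r_t)$, and $Z_t=0$ otherwise.
3. **If** $Z_t=1$, forward $x_t$, receive $Y_t$, and set
$$w_{t+1}=w_t+\eta(Y_t-\widehat\Delta_t)x_t,\qquad G_{t+1}=G_t-\eta(G_tx_t)x_t^\top .$$
4. **Else** forward $x_t$ if and only if $\widehat\Delta_t\ge0$, and keep $w_t$ and $G_t$.

Figure 1: The filtering rule analyzed in Theorems 4 and 5.

---

We analyze the estimator under either of two conditions. In both, $\omega$ is a random variable independent of $G_1$, the probe coins and the label coins.

- **(A)** Each $x_t$ is a function of $\omega$, of $Z_1,\dots,Z_{t-1}$ and of $Y_1,\dots,Y_{t-1}$.
- **(B)** Each $x_t$ is a function of $\omega$ and of $Z_1,\dots,Z_{t-1}$ only.

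For a desired accuracy $\varepsilon\in(0,1]$ we set

$$\tau=\frac{\varepsilon}{200},\qquad \frac1\eta=\begin{cases}L/\tau^2+N/\tau^4&\text{under (A)},\\ L/\tau^2&\text{under (B)},\end{cases}\qquad k=\Big\lceil CL\Big(L+\frac1{\tau\sqrt\eta}\Big)\Big\rceil . \tag{6}$$

### 4.1 A pointwise confidence bound

This subsection needs no margin, and it allows any labels in $[-1,1]$ with mean $\Delta_t$. Define

$$B_t=I-\eta Z_tx_tx_t^\top,\qquad P_t=B_{t-1}\cdots B_1,\qquad a_t=P_t^\top x_t,\qquad \xi_t=Y_t-\Delta_t .$$

Let $\nu_1=0$ and $\nu_{t+1}=B_t\nu_t+\eta Z_t\xi_tx_t$. By induction, $u-w_t=P_tu-\nu_t$ and $G_t=G_1P_t^\top$. Hence

$$\Delta_t-\widehat\Delta_t=u^\top a_t-\nu_t^\top x_t,\qquad G_tx_t=G_1a_t. \tag{7}$$

The error thus consists of a bias $u^\top a_t$, which the decoys will detect, and a noise term.

**Lemma 2** *For every sequence of instances and probes and every $g\in\mathbb R^N$, we have $\|a_t\|\le1$ and $\sum_tZ_t(g^\top a_t)^2\le\|g\|^2/\eta$.*

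*Proof.* Since $\eta\|x_t\|^2\le1$, every vector $y$ satisfies

$$\|B_ty\|^2\le\|y\|^2-\eta Z_t(x_t^\top y)^2. \tag{8}$$

So each $B_t$ is a contraction. Apply (8) with $y=P_tg$ and sum over $t$. $\square$

**Lemma 3** *Under* (A)*, with probability at least $1-\delta/8$, we have $\|\nu_t\|^2\le4\eta^2\sum_{i<t}Z_i+2\eta L$ for all $t$. Under* (B)*, with probability at least $1-\delta/8$, we have $|\nu_t^\top x_t|\le2\sqrt{\eta L}$ for all $t$.*

*Proof.* Consider a probe at time $t$. Put $b=x_t^\top\nu_t$ and $b'=x_t^\top B_t\nu_t$, so that $|b'|\le|b|$. By (8),

$$\|\nu_{t+1}\|^2\le\|\nu_t\|^2+2\eta(\xi_tb'-b^2/2)+4\eta^2 .$$

Given the past, $x_t$ and $Z_t$, the variable $\xi_t$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, $e^{\xi_tb'-b^2/2}$ has conditional mean at most $1$. Therefore

$$\exp\Big(\frac{\|\nu_t\|^2-4\eta^2\sum_{i<t}Z_i}{2\eta}\Big)$$

is a nonnegative supermartingale starting at $1$. It ever exceeds $e^L$ with probability at most $e^{-L}$, which proves the first claim.

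Under (B), the instances and probes are independent of the label coins, and we condition on all instances and probes. Fix $t$, and let $y_t=x_t$ and $y_i=B_iy_{i+1}$ for $i<t$. Then

$$\nu_t^\top x_t=\sum_{i<t}\alpha_i\xi_i,\qquad \alpha_i=\eta Z_i\,x_i^\top y_{i+1}.$$

Summing (8) along the vectors $y_{i+1}$ gives $\sum_i\alpha_i^2\le\eta$. By Hoeffding's inequality and a union bound, the second claim fails with probability at most $2ne^{-2L}\le\delta/8$. $\square$

**Theorem 4** *Assume* (A) *or* (B)*, and use the corresponding parameters* (6)*. With probability at least $1-\delta$:*

1. *$|\widehat\Delta_t-\Delta_t|\le110\,r_t+6\tau$ for all $t\le n$;*
2. *$|\widehat\Delta_t-\Delta_t|\le\varepsilon$ whenever $Z_t=0$;*
3. *the number of probes is at most $Q=4N/(\eta\tau^2)$.*

*This remains true when each stored number is kept to $O(\ln\frac{2nN}{\varepsilon\delta})$ bits.*

*Proof.* Assume first that arithmetic is exact. Write $G_1=hu^\top+G'$ with $h=G_1u$. The vector $h$ is standard Gaussian and independent of $G'$. Condition on $G'$, $\omega$ and all the label coins. Then $x_t$ and $a_t$ are functions of $Z_1,\dots,Z_{t-1}$. By (7), the probes follow the game of Section 3 with

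$$c_t=u^\top a_t,\qquad m_t=G'a_t .$$

Lemma 2 with $g=u$ shows that this opponent has budget $1/\eta$. By Theorem 1, except with probability $3\delta/8$, we have $|u^\top a_t|\le110r_t$ for all $t$.

By (1), except with probability $ne^{-L}=\delta/8$, every probe has $r_t>\tau$ and every other time has $r_t<\sqrt3\tau$. Except with probability $\delta/8$, we also have $\|G_1\|_F^2\le4kN$. Applying Lemma 2 to each row of $G_1$ gives

$$\tau^2\sum_tZ_t\le\sum_tZ_tr_t^2\le\frac{\|G_1\|_F^2}{k\eta}\le\frac{4N}\eta ,$$

which is claim 3.

Now add the event of Lemma 3. Under (A) it gives $\|\nu_t\|^2\le16\eta N/\tau^2+2\eta L\le18\tau^2$. Under (B) it gives $|\nu_t^\top x_t|\le2\tau$. In both cases (7) yields

$$|\widehat\Delta_t-\Delta_t|\le110r_t+5\tau .$$

When $Z_t=0$ this is less than $196\tau$. So far the failure probability is at most $6\delta/8$.

For finite precision, round the stored numbers to multiples of $2^{-b}$. Also truncate the initial entries at $\pm2\sqrt{kN}$, which has no effect when $\|G_1\|_F^2\le4kN$. Run the exact and rounded versions with the same $G_1$, $\omega$ and label coins, and the same uniform probe coins.

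As long as their probes agree, the two versions receive the same instances and labels. Their updates are nonexpansive. Hence their weight vectors, their corresponding decoys and their values of $r_t$ each differ by at most $\lambda=(n+1)\sqrt N\,2^{-b}$. With $q=r^2/\tau^2$,

$$\pi'(r)=\frac{2L}\tau\sqrt q\;\pi(r)(1-\pi(r))\le\frac L\tau ,$$

because $\pi(1-\pi)\le1/4$ for $q\le4$ and $\pi(1-\pi)\le e^{-q}$ for $q>4$. Choose $b$ so that $nL\lambda/\tau\le\delta/8$ and $111\lambda\le\tau$. The probes then ever differ with additional probability at most $\delta/8$, and otherwise all three claims carry over. The stored numbers are polynomially bounded in $n$, $N$ and $k$, so the stated number of bits suffices. $\square$

Claims 2 and 3 are a KWIK guarantee in the sense of [22], over horizon $n$. The estimator abstains at most $Q$ times, and all its other predictions are $\varepsilon$-accurate. They also give a selective sampler that asks for at most $Q$ labels and predicts the sign of $\Delta_t$ correctly on every unqueried instance with $|\Delta_t|>\varepsilon$.

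### 4.2 Regret and memory

**Theorem 5** *Let $n\ge2$, let the source have margin $\gamma$, and run* DECOY-FIL *with $\varepsilon=\gamma/2$ and $\delta=1/n$. The filter uses $O(kN\ln(nN/\gamma))$ bits.*

1. *Against a label-blind source, the parameters for* (B) *give*
$$\mathbb E[\text{regret}]=O\Big(\frac{N\ln n}{\gamma^4}\Big),\qquad k=O\Big(\frac{\ln^2n}{\gamma^2}\Big).$$
2. *Against a label-aware source, the parameters for* (A) *give*
$$\mathbb E[\text{regret}]=O\Big(\frac{N^2}{\gamma^6}+\frac{N\ln n}{\gamma^4}\Big),\qquad k=O\Big(\frac{\sqrt N\ln n}{\gamma^3}+\frac{\ln^2n}{\gamma^2}\Big).$$

*Proof.* On the event of Theorem 4, $\widehat\Delta_t$ has the sign of $\Delta_t$ whenever $Z_t=0$. Only probes then contribute to the regret. So the expected regret is at most $Q+1$ whenever that theorem applies, and substituting (6) gives the stated bounds.

The decisions are functions of the instances, probes and labels. A label-aware source therefore satisfies (A).

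A label-blind source need not satisfy (B), since the decisions it sees depend on the labels through $w_t$. Consider an auxiliary run in which the source is told that $x_t$ was forwarded exactly when $Z_t=1$ or $\Delta_t>0$. This run satisfies (B). On the event of Theorem 4 for this run, every reported decision is the one DECOY-FIL would make. By induction on $t$, the real run with the same coins is then identical to the auxiliary one. $\square$

The method extends to several actions and to an unknown margin. In a *$K$-armed linear contextual bandit*, the learner picks one of $K$ vectors $x$ of norm at most $1$ at each time. It receives a reward in $[-1,1]$ with mean $u^\top x$, generated from $x$ and a fresh coin. The *gap* is at least $\gamma$ if every suboptimal vector has mean at least $\gamma$ below the best.

**Corollary 6** *(a) For $K$-armed bandits with known gap $\gamma\le1$, the bounds of Theorem 5 hold with $nK$ in place of $n$. Part 1 applies to action sets fixed in advance, and part 2 to action sets that depend on past actions and rewards.*

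*(b) Without knowing $\gamma$, a filter can achieve expected regret $O(N\gamma^{-3}\ln n)$ on fixed sequences with margin $\gamma$. Against label-aware sources with margin $\gamma$, it can achieve $O(N^2\gamma^{-5}+N\gamma^{-3}\ln n)$. The respective memory bounds of Theorem 5 hold with probability at least $1-1/n$.*

*Proof.* (a) Take $\varepsilon=\gamma/3$, and feed the $K$ vectors to the estimator in order. Stop at the first probe and play that vector. If there is no probe, play the vector with the largest estimate. The estimator sees at most $nK$ instances, and they satisfy (B) or (A) respectively. On the event of Theorem 4 every round without a probe is optimal, so the regret is at most $2Q$.

(b) We use a cascade as in [4]. For $j\le J=\lceil\log_2n\rceil$, an independent copy $j$ has accuracy $\varepsilon_j=2^{-j}$ and $\delta=n^{-2}$. It is created when first needed. Each instance starts at copy $1$. If copy $j$ probes, the instance is forwarded and only that copy is updated. Otherwise, if its estimate exceeds $\varepsilon_j$ in absolute value, the sign of the estimate decides. If not, the instance moves to copy $j+1$, or is dropped when $j=J$.

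Generate each label from a separate supply of coins belonging to the last copy reached. For copy $j$, include the randomness of the source and of all other copies in $\omega$. Then (A) holds. For a fixed sequence the input of copy $j$ is determined by the earlier copies, so (B) holds.

With probability at least $1-1/n$, the conclusions of Theorem 4 hold for all copies. Then all sign decisions are correct, and an instance reaching copy $j$ has $|\Delta_t|\le4\varepsilon_j$. Only copies with $4\varepsilon_j\ge\gamma$ are created, and a dropped instance has $|\Delta_t|\le2/n$. The regret is at most $2+\sum_{j:4\varepsilon_j\ge\gamma}4\varepsilon_jQ_j$, where $Q_j$ is the probe bound of copy $j$. This sum and the sum of the memory bounds are dominated by their last terms. $\square$

## 5 Lower bounds on the memory

We now show that the decoys must be private, and that even fixed sequences require linear memory. The proof hides one block of relevant instances, as in the lower bounds for apple tasting [16]. It combines this with counting and concentration of measure, in the manner of [5, 13].

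**Theorem 7** *There are absolute constants $c,C',N_0>0$ such that the following holds for all $N\ge N_0$, all $n\ge1$, and every randomized filter using $M\le cN^2$ bits.*

1. *For some target and some state-aware source with margin $1/7$, the expected regret is at least $c\sqrt n$. The source inspects the state at most once.*
2. *For some target and some fixed sequence with margin $1/7$, the expected regret is at least $c\,2^{-C'M/N}\sqrt n$.*

*Proof.* Let $d=N-1$ and $m=\lfloor d/400\rfloor$, and let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$. We use Lévy's inequality [20] in the following form. For an absolute $c_0>0$ and large $d$, a $1$-Lipschitz function on the sphere differs from its median by $1/10$ or more on a set of measure at most $\kappa=e^{-c_0d}$. Put

$$\alpha=2^{-2(M+m+4)/m}.$$

For small $c$ and large $N_0$ we have $\alpha\ge2\kappa$ and $\kappa\le1/10$.

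Draw $z_0,z_1,\dots,z_m$ independently from $\mu$. Let $\Pi$ be the orthogonal projection onto the span of $z_1,\dots,z_m$, and let $v$ be the normalization of $z_0-\Pi z_0$. For a unit vector $z$, define

$$u=\frac{(-1,2v)}{\sqrt5},\qquad x(z)=\frac{(1,z)}{\sqrt2},\qquad\text{so that}\qquad u^\top x(z)=\frac{2v^\top z-1}{\sqrt{10}} .$$

This margin is $-1/\sqrt{10}$ at $z_1,\dots,z_m$, and it exceeds $1/7$ whenever $v^\top z\ge3/4$.

Given $z_1,\dots,z_m$, the mean of $\|\Pi z_0\|^2$ is at most $1/400$. So the median of $\|\Pi z_0\|$ is at most $1/10$. The event $E=\{\|\Pi z_0\|<1/5\}$ therefore has conditional probability at least $1-\kappa$. On $E$ we have $v^\top z_0>0.97$.

Divide time into $\lfloor n/\ell\rfloor$ blocks of length $\ell$, and show $x(z_1)$ at any remaining times. In the *background sequence*, each block repeats $x(z_i)$ for a fresh uniform $i\in\{1,\dots,m\}$. Let $\sigma_j$ be the filter's state at the start of block $j$. The law of the background labels does not depend on $z_0$. Hence $z_0$ is independent of $(z_1,\dots,z_m,\sigma_j)$.

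Let $W_{j,\sigma}$ be the set of unit vectors $z$ with the following property: started in state $\sigma$ and shown $x(z)$ throughout block $j$, the filter forwards nothing with probability at least $1/2$. No label is seen before the first forward, so this set depends only on the filter. Call $\sigma$ *quiet* for block $j$ if $W_{j,\sigma}$ contains at least half of $z_1,\dots,z_m$.

Suppose that, for every $j$, the state $\sigma_j$ is quiet with probability at most $1/2$. Then each background block contains a false positive with probability at least $1/8$. The expected regret on the background sequence is at least

$$\lfloor n/\ell\rfloor/56 . \tag{9}$$

Otherwise, fix a block $j$ for which $\sigma_j$ is quiet with probability above $1/2$. A fixed set of measure below $\alpha$ contains at least half of $z_1,\dots,z_m$ with probability at most $2^m\alpha^{m/2}=2^{-M-4}$. Take a union bound over the $2^M$ states. It follows that $W=W_{j,\sigma_j}$ has $\mu(W)\ge\alpha$ with probability at least $7/16$. We now change block $j$ only.

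For part 1, the source inspects $\sigma_j$. If $W$ contains a point $z$ with $v^\top z\ge3/4$, the source shows $x(z)$ throughout the block. Suppose $\mu(W)\ge\alpha>\kappa$. The distance to $W$ vanishes on $W$, so its median is below $1/10$. With conditional probability at least $1-2\kappa\ge4/5$, the event $E$ holds and some $z\in W$ is within $1/5$ of $z_0$. Such a point has $v^\top z>3/4$. The whole block is then missed with probability at least $1/2$, so the expected regret is at least

$$\frac7{16}\cdot\frac45\cdot\frac12\cdot\frac\ell7=\frac\ell{40}.$$

Together with (9), the choice $\ell=\lfloor\sqrt n\rfloor$ gives part 1.

For part 2, show $x(z_0)$ throughout block $j$ if $E$ holds. When $\mu(W)\ge\alpha$, the event $E\cap\{z_0\in W\}$ has conditional probability at least $\alpha-\kappa\ge\alpha/2$. The expected regret is therefore at least $\alpha\ell/64$. If $n\alpha\ge1$, take $\ell=\lfloor\sqrt{n/\alpha}\rfloor$. Both this bound and (9) are then $\Omega(\sqrt{n\alpha})$. If $n\alpha<1$, it suffices to note that one of the targets $\pm x_1$ forces expected regret at least $1/2$ at the first step. Finally, $\sqrt\alpha=\Omega(2^{-C'M/N})$.

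In each case, averaging over the vectors $z_i$ and the block indices gives a fixed target and, in part 2, a fixed sequence. $\square$

## References

[1] Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Proc. NIPS*.

[2] Abe, N., and Long, P.M. (1999). Associative reinforcement learning using linear probabilistic concepts. In *Proc. ICML*.

[3] Ajtai, M., Braverman, V., Jayram, T.S., Silwal, S., Sun, A., Woodruff, D.P., and Zhou, S. (2022). The white-box adversarial data stream model. In *Proc. PODS*.

[4] Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422.

[5] Bubeck, S., and Sellke, M. (2021). A universal law of robustness via isoperimetry. In *Proc. NeurIPS*.

[6] Burda, Y., Edwards, H., Storkey, A., and Klimov, O. (2019). Exploration by random network distillation. In *Proc. ICLR*.

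[7] Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2002). Margin-based algorithms for information filtering. In *Proc. NIPS*.

[8] Cesa-Bianchi, N., Gentile, C., and Orabona, F. (2009). Robust bounds for classification via selective sampling. In *Proc. ICML*.

[9] Cohen, E., Singhal, M., and Stemmer, U. (2025). Breaking the quadratic barrier: robust cardinality sketches for adaptive queries. arXiv:2502.05723.

[10] Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697.

[11] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. In *Proc. NIPS*.

[12] Foster, D.J., and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. In *Proc. ICML*.

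[13] Goswami, M., Pagh, R., Silvestri, F., and Sivertsen, J. (2017). Distance sensitive Bloom filters without false negatives. In *Proc. SODA*.

[14] Hardt, M., and Woodruff, D.P. (2013). How robust are linear sketches to adaptive inputs? In *Proc. STOC*.

[15] Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., and Stemmer, U. (2020). Adversarially robust streaming algorithms via differential privacy. In *Proc. NeurIPS*.

[16] Helmbold, D.P., Littlestone, N., and Long, P.M. (2000). Apple tasting. *Information and Computation*, 161(2):85–139.

[17] Janz, D., Litvak, A.E., and Szepesvári, C. (2024). Ensemble sampling for linear bandits: small ensembles suffice. In *Proc. NeurIPS*.

[18] Kakade, S.M., and Ng, A.Y. (2004). Online bounds for Bayesian algorithms. In *Proc. NIPS*.

[19] Kuzborskij, I., Cella, L., and Cesa-Bianchi, N. (2019). Efficient linear bandits through matrix sketching. In *Proc. AISTATS*.

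[20] Ledoux, M. (2001). *The concentration of measure phenomenon*. American Mathematical Society.

[21] Osband, I., Aslanides, J., and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. In *Proc. NeurIPS*.

[22] Strehl, A.L., and Littman, M.L. (2007). Online linear regression and its application to model-based reinforcement learning. In *Proc. NIPS*.

[23] Wen, D., Yin, H., Zhang, X., Zhao, P., Zhang, L., and Wei, Z. (2026). Revisiting matrix sketching in linear bandits: achieving sublinear regret via dyadic block sketching. In *Proc. ICLR*. arXiv:2410.10258.
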